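# The Lifetime of Data-Driven Attack Monitors for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a data-driven attack monitor remains reliable if it keeps learning from the measurements that it accepts. We consider stable, noise-free, linear time-invariant systems whose output the attacker can influence, and the Hankel-matrix monitor of Krishnan and Pasqualetti. The monitor starts from informative attack-free data, has a fixed window and an alarm threshold $\varepsilon$, and is refitted at every step on the whole record, without rank truncation. A frozen or model-based monitor confines the output deviation of stealthy attacks to $O(\varepsilon)$ forever. We show that the learning monitor loses this guarantee in one of two ways. (i) If attacks cannot leave the nominal feature space, then for small $\varepsilon$ the worst-case deviation stays $O(\varepsilon)$ for about $E^*/\varepsilon^2$ steps, and is $\exp(\Theta(\varepsilon k))$ at all steps $k$ beyond about $\kappa E^*/\varepsilon^2$. Here $E^*$ is a stability radius weighted by the clean data. The factor $\kappa\in[1,2]$ equals one when the critical mode is real, and tends to one as the alarm test averages more samples. (ii) Otherwise, the worst-case deviation is infinite after a number of steps that does not depend on $\varepsilon$. Freezing the features of a window longer than the observability index restores the guarantee.

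## I. Introduction

An attack monitor compares measurements with predictions and raises an alarm when they disagree. Without a model, the predictor must be learned from the measurements. Krishnan and Pasqualetti [1] showed that, for linear systems, this eventually costs nothing. After a finite attack-free period, the *safe time*, a predictor fitted to the output Hankel matrix misses the same attacks as a model-based monitor [2].

Their analysis freezes the predictor and treats every nonzero error as an alarm. Their experiment also reports that the monitor gradually recovers from an attack, which suggests a predictor that continues to learn. With zero tolerance, continued learning is harmless, because an exactly predicted sample does not change the fit. With a positive tolerance, every accepted sample can move the predictor. The safe time tells us when the monitor becomes reliable, and we ask when it ceases to be.

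We consider the system
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),\tag{1}$$
with output $y(k)\in\mathbb R^p$ and attack input $u$. Throughout, $A$ is Schur stable and the transfer function $H$ from $u$ to $y$ is not identically zero.

**Problem 1 (Lifetime of a learning monitor).** Let the monitor of [1] be refitted after each sample, and let it tolerate prediction errors of size $\varepsilon$. Determine, as a function of time, the largest output deviation that an attack can cause without an alarm. □

**Related work.** Gradual poisoning of a retrained detector is known as a boiling-frog attack [3]. The closest quantitative results concern static centroid detectors. If such a detector keeps all past data, an attacker can displace it only logarithmically in time [4], [5]. With finite memory, the displacement is linear [5]. We find that a dynamic predictor admits exponential growth even though it keeps all past data. Poisoning of online neural detectors in control systems has been demonstrated experimentally [6]. Other works treat offline poisoning of identification and controller design [7]–[9], or stealthy attacks on a fixed forecaster [10]. We know of no earlier bounds for Problem 1.

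Our proofs use the classical recursive least-squares identities [11], and $E^*$ is a constrained version of the stability radius [12]. Bounds on the leverage of a new sample are known for data generated by a fixed, at most marginally stable system [13], [14], and comparing consecutive Gram matrices is a familiar device in that literature. Those bounds do not apply here, since the data follow their own running estimate, which can become unstable.

**Paper contributions.** For the monitor and assumptions of Section II-A: (i) we give a subspace condition that decides how the monitor fails; (ii) when the condition is violated, we construct stealthy attacks of arbitrary size in bounded time; (iii) when it holds, we prove that no stealthy attack, however long it is prepared, grows at a rate above $O(\varepsilon)$; and (iv) we show that this order is attained, and determine the small-$\varepsilon$ lifetime with its leading constant, up to the factor $\kappa$.

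## II. Lifetime of data-driven monitors

### A. The learning monitor and its feature space

Let $\mathcal O_N$ be the $N$-step observability matrix, $\mathcal C_N$ the block Toeplitz matrix of the first $N$ Markov parameters, and $\nu$ the observability index. Fix $N\ge\nu$, and let
$$\mathbf y_k=(y(k),\dots,y(k+N-1))=\mathcal O_Nx(k)+\mathcal C_N\mathbf u_{k:k+N-1},$$
$$Y_k=[\mathbf y_0\ \cdots\ \mathbf y_{k-1}],\qquad \vec Y_k=[\mathbf y_1\ \cdots\ \mathbf y_k].$$
We assume the full information case of [1]. That is, for some fixed $K$, attacks satisfy $u(k)=0$ for $k<K+N$, and $\operatorname{Rank}Y_K=\operatorname{Rank}\mathcal O_N=q\ge1$.

At step $k\ge K$, the *learning monitor* collects in $S_k$ the left singular vectors of $Y_k$ with nonzero singular values. It then computes
$$M_k=(S_k^\top\vec Y_k)(S_k^\top Y_k)^\dagger,\qquad r_k=\mathbf y_{k+1}-S_kM_kS_k^\top\mathbf y_k .$$
Set $r_j=0$ for $j<K$, and fix a test length $L\ge1$. An alarm is raised at step $k$ if
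$$\frac1L\sum_{j=k-L+1}^k|r_j|^2>\varepsilon^2 .$$
Bars denote attack-free signals, and tildes denote deviations from them. The *impact* is
$$\mathcal D_\varepsilon(k)=\sup\{|\tilde{\mathbf y}_k| : \text{the attack raises no alarm before step }k\}.$$
We write $a\lesssim b$ for $a=O(b)$. Implied constants depend only on the system, $x(0)$, $N$, $K$, $L$, and any parameters shown as subscripts.

Let $S=S_K$ and $\bar M=M_K$. Since $N\ge\nu$, the kernel of $\mathcal O_N$ is $A$-invariant, and the fit on the clean data is exact: $S\bar MS^\top\mathcal O_N=\mathcal O_NA$. Hence $\bar M$ is Schur stable, and the monitor frozen at step $K$ is the model-based one. The following baseline is a parity-space argument [15].

**Proposition 2.1 (Monitors that do not expire).** We have $\mathcal D_\varepsilon(k)\lesssim\varepsilon$ for all $k$ if the monitor is modified so that either (i) $S_k=S$ and $M_k=\bar M$, or (ii) $N>\nu$ and $S_k=S$, with $M_k$ arbitrary.

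*Proof.* By stability, it suffices to show that $\mathbf y_{j+1}=S\bar MS^\top\mathbf y_j+O(\varepsilon)$. This is immediate in case (i). In case (ii), predictions lie in $\operatorname{Col}\mathcal O_N$, so $\mathbf y_j=\mathcal O_N\hat x_j+O(\varepsilon)$ for some $\hat x_j$. Consecutive windows overlap, which gives $\mathcal O_{N-1}(\hat x_{j+1}-A\hat x_j)=O(\varepsilon)$. Since $\mathcal O_{N-1}$ and $\mathcal O_N$ have the same kernel, the same bound holds with $\mathcal O_N$. ∎

We next parametrize the attacks. By the Smith–McMillan form, $H=UH_1$, where $H_1$ is rational with full row rank, and $U$ is polynomial with full column rank at every point of $\mathbb C$. Let $Z(z)$ be the vertical stack of $U(z),zU(z),\dots,z^{N-1}U(z)$. Rational matrices act, through the forward shift $\sigma$, on sequences that vanish in the far past. Every attack thus satisfies
$$\tilde{\mathbf y}=Z(\sigma)\xi,\qquad \xi=H_1(\sigma)u.\tag{2}$$
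Conversely, a right inverse of $H_1$ provides a fixed $K_0>K$ such that every $\xi$ vanishing before $K_0$ comes from an admissible attack.

**Definition 1 (Tight window).** The window is *tight* if $\operatorname{Col}\mathcal C_N\subseteq\operatorname{Col}\mathcal O_N$, and *slack* otherwise. □

Tightness means that no attack moves $\mathbf y_k$ out of $\operatorname{Col}\mathcal O_N$. By (2), this holds exactly when all coefficients of $Z$ have their columns in that space. The window is tight whenever $q=pN$, for instance for a single output with $N=\nu$, or for state measurements with $N=1$. Every window with $N>\nu$ is slack, since the first affected window has a deviation $(0,\dots,0,*)\notin\operatorname{Col}\mathcal O_N$.

### B. Slack windows

**Theorem 2.2 (Failure in bounded time).** If the window is slack, there is $k^\flat$ such that $\mathcal D_\varepsilon(k)=\infty$ for all $k\ge k^\flat$ and all $\varepsilon>0$. The attacks can be chosen so that they never raise an alarm.

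*Proof.* Choose a real $\xi^\circ$ such that the polynomial $v(\lambda)=Z(\lambda)\xi^\circ$ has a nonzero component orthogonal to $\operatorname{Col}\mathcal O_N$. For large real $\lambda$ and $0<\beta\le1$, take $\xi_k=\beta\lambda^{k-K_0}\xi^\circ$ for $k\ge K_0$, and zero before. Then $\mathbf y_k=\bar{\mathbf y}_k+\beta b_k$, where each $b_k$ is polynomial in $\lambda$, and $b_k=\lambda^{k-K_0}v$ for $k\ge K_0$. Write $a\prec b$ if $a\le\lambda^mb$ for large $\lambda$, with $m$ independent of $\lambda,\beta,k$.

Define $F$ as $S\bar MS^\top$ on $\operatorname{Col}\mathcal O_N$, by $Fv=\lambda v$, and as zero on the orthogonal complement of both. Then $\|F\|\prec1$. The vectors $\mathbf y_{j+1}-F\mathbf y_j=\beta(b_{j+1}-Fb_j)$ vanish for $j\ge K_0$, so $\Delta_k=\vec Y_k-FY_k$ satisfies $\|\Delta_k\|\prec\beta$. With $\Pi_k=Y_kY_k^\dagger$ and $c_k=Y_k^\dagger\mathbf y_k$, the prediction is $\Pi_k\vec Y_kc_k$. Therefore
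$$r_k=\beta(b_{k+1}-\Pi_kF\Pi_kb_k)-\Pi_k\Delta_kc_k .$$
Since $\operatorname{Col}Y_k=\operatorname{Col}\mathcal O_N+\operatorname{span}\{b_j:j<k\}$, the first term vanishes for $k>K_0$. It is $\prec\beta$ otherwise.

We claim that $|c_k|\prec1$. As $c_k$ is the least-norm solution of $Y_kc=\Pi_k\mathbf y_k$, it suffices to find any solution of this size. Vectors of $\operatorname{Col}\mathcal O_N$ are combinations of the first $K$ columns, with coefficients of comparable norm.

- For $k>K_0$, use $\mathbf y_k=\lambda\mathbf y_{k-1}+(\bar{\mathbf y}_k-\lambda\bar{\mathbf y}_{k-1})$.
- For $k\le K_0$, use $\Pi_k\mathbf y_k=\bar{\mathbf y}_k+\beta\Pi_kb_k$. The pseudoinverse of $[S\ b_0\cdots b_{k-1}]$ is rational in $\lambda$ for large $\lambda$. So $\Pi_kb_k$ is a combination of these columns with coefficients $\prec1$, and we substitute $\beta b_j=\mathbf y_j-\bar{\mathbf y}_j$.

Hence $\sup_k|r_k|\le\beta\lambda^m$ for a fixed $m$, and $\beta=\varepsilon\lambda^{-m}$ raises no alarm. For $k>K_0+m$, the deviation $\varepsilon\lambda^{k-K_0-m}|v(\lambda)|$ is unbounded in $\lambda$. ∎

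Thus a window with $N>\nu$ is safe forever if its features are frozen, and fails in bounded time if they are recomputed.

### C. Tight windows

From now on the window is tight, so we may take $S_k=S$. Define
$$w_k=S^\top\mathbf y_k,\qquad e_k=w_{k+1}-M_kw_k,\qquad G_k=\sum_{j<k}w_jw_j^\top,$$
$$h_k=w_k^\top G_k^{-1}w_k,\qquad g_k=G_{k+1}^{-1}w_k,\qquad \bar G=\sum_{j\ge0}\bar w_j\bar w_j^\top .$$
Then $|e_k|=|r_k|$ and $|\tilde w_k|=|\tilde{\mathbf y}_k|$. We call $h_k$ the *leverage*. The standard rank-one update formulas give
$$M_{k+1}=M_k+e_kg_k^\top,\qquad G_{k+1}\preceq(1+h_k)G_k,\qquad \det G_{k+1}=(1+h_k)\det G_k .$$

**Lemma 2.3 (Least-squares estimates).** If there is no alarm before step $k$, and $K\le s\le k$, then
$$\|(M_k-M_s)G_s^{1/2}\|_F^2+\sum_{j=s}^{k-1}|w_{j+1}-M_kw_j|^2\le(k-s+L)\varepsilon^2,\tag{3}$$
$$M_kG_kM_k^\top+(M_k-\bar M)G_K(M_k-\bar M)^\top\preceq G_{k+1}.\tag{4}$$

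*Proof.* The left side of (3) is the increase of the optimal least-squares cost from step $s$ to step $k$. It equals $\sum_{j=s}^{k-1}|e_j|^2/(1+h_j)$ [11], and we cover this sum by tests of length $L$.

For (4), let $d_j=w_{j+1}-M_kw_j$. The normal equations give
$$G_{k+1}=w_0w_0^\top+M_kG_kM_k^\top+\sum_{j<k}d_jd_j^\top,$$
and $d_j=(\bar M-M_k)w_j$ for $j<K$. ∎

We first dispose of the nominal transient. Let $K_\varepsilon=K+\lceil c_0\log(1/\varepsilon)\rceil$, with $c_0$ so large that $|\bar w_k|\le\varepsilon$ for $k\ge K_\varepsilon$. By (3), $\|M_k-\bar M\|\lesssim\varepsilon\sqrt k$. So, for small $\varepsilon$, the matrices $M_k$ with $k\le K_\varepsilon$ are uniform strict contractions in one fixed norm. Moreover,
$$\tilde w_{k+1}=M_k\tilde w_k+(M_k-\bar M)\bar w_k+e_k=M_k\tilde w_k+O(\varepsilon).$$
Hence, uniformly over attacks without alarm, as $\varepsilon\to0$,
$$|\tilde w_k|\lesssim\varepsilon\ \ (k\le K_\varepsilon),\qquad h_{K_\varepsilon}\lesssim\varepsilon^2,\qquad M_{K_\varepsilon}\to\bar M,\qquad G_{K_\varepsilon}\to\bar G.\tag{5}$$

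Estimate (3) allows $M_k$ to drift without bound. The next theorem, proved in Appendix A, shows that its eigenvalues nevertheless never get far outside the unit circle.

**Theorem 2.4 (Speed limit).** Let the window be tight. There is $\Lambda$ such that, for all small $\varepsilon$, all $k\ge K_\varepsilon$, and all attacks with no alarm before step $k$,
$$h_k\le\Lambda\varepsilon,\qquad \rho(M_k)\le1+\Lambda\varepsilon,\qquad |w_k|\le\exp(\Lambda\varepsilon k).\qquad\square$$

The lifetime is set by the cost of teaching the monitor an undamped mode that the attacker can excite.

**Definition 2 (Critical energy).** The *critical energy* $E^*$ is the minimum of $\|(M-\bar M)\bar G^{1/2}\|_F^2$ over the real matrices $M$ such that
$$Mv=\lambda v\quad\text{for some }|\lambda|=1\text{ and }0\ne v\in\operatorname{Col}\big(S^\top Z(\lambda)\big).$$
Fix a minimizer $(M^*,\lambda,v)$ with $\lambda=\exp(\mathrm i\omega)$. Set $\kappa=1$ if $\lambda$ is real, and $\kappa=1+|\sin L\omega|/(L|\sin\omega|)$ otherwise. □

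By tightness, $S^\top Z(\lambda)$ has full column rank for every $\lambda$. The feasible set is therefore closed and nonempty. It excludes $\bar M$, so the minimum exists and is positive.

**Theorem 2.5 (Lifetime).** Let the window be tight. For every $\delta>0$ there are $c,c'>0$ such that, for all small $\varepsilon$:

(i) $\mathcal D_\varepsilon(k)\le c'\varepsilon$ for all $k\le(E^*-\delta)/\varepsilon^2$;

(ii) $\exp(c\varepsilon k)\le\mathcal D_\varepsilon(k)\le\exp(c'\varepsilon k)$ for all $k\ge(\kappa E^*+\delta)/\varepsilon^2$.

The lower bound is achieved by a single open-loop attack that never raises an alarm.

*Proof.* The upper bound in (ii) follows from Theorem 2.4, and the attack is constructed in Appendix B. We prove (i), with constants depending on $\delta$. By (5), we may assume $k>K_\varepsilon$. By (5) and (3) with $s=K_\varepsilon$, the matrix $M_k$ lies in the compact set
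$$\mathcal B=\{M:\|(M-\bar M)\bar G^{1/2}\|_F^2\le E^*-\delta/2\}.$$

The Smith form provides a polynomial matrix $Q(z)=\sum_{i\le n_0}Q_iz^i$, possibly zero, with $\operatorname{Ker}Q(\lambda)=\operatorname{Col}(S^\top Z(\lambda))$ for all $\lambda$. By (2), $Q(\sigma)\tilde w=0$. Put $Q[M]=\sum_iQ_iM^i$.

If $Mv=\lambda v$, then $Q[M]v=Q(\lambda)v$. So, by Definition 2, the pair $(Q[M],M)$ is detectable for every $M\in\mathcal B$ with $\rho(M)\le1$. A gain $\Theta$ that stabilizes $M-\Theta Q[M]$ also works uniformly on a neighborhood of $M$. Finitely many such neighborhoods cover $\{M\in\mathcal B:\rho(M)\le1+\Lambda\varepsilon\}$ for all small $\varepsilon$. By Theorem 2.4, $M=M_k$ therefore has a bounded gain for which the powers of $M-\Theta Q[M]$ decay at a uniform geometric rate.

By (3) with $s=j$, we have $w_{j+1}=Mw_j+O(\varepsilon\sqrt{k-j})$ for $K_\varepsilon\le j<k$. Also $(Q(\sigma)w)_j=(Q(\sigma)\bar w)_j=O(\varepsilon)$. Together these give $Q[M]w_j=O(\varepsilon\sqrt{k-j})$ for $K_\varepsilon\le j<k-n_0$, and hence
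$$w_{j+1}=(M-\Theta Q[M])w_j+O(\varepsilon\sqrt{k-j}).$$
Since $w_{K_\varepsilon}=O(\varepsilon)$, summation yields $w_j=O(\varepsilon)$ at $j=\max\{K_\varepsilon,k-n_0\}$. At most $n_0$ further steps give $w_k=O(\varepsilon)$. ∎

**Remark 1 (Abrupt expiry).** When $\kappa=1$, the impact passes from $O(\varepsilon)$ to $\exp(\Theta(1/\varepsilon))$ within an arbitrarily small fraction of the lifetime. Also, $E^*$ does not depend on $K$, so a longer fixed attack-free record does not change the leading term. □

## III. Illustrative example

Consider $y(k+1)=ay(k)+u(k)$ with $|a|<1$ and $y(0)\neq0$, and let $L=1$. The window $N=1$ is tight, and the frozen monitor guarantees $|\tilde y(k)|\le\varepsilon/(1-|a|)$. Here $\bar G=y(0)^2/(1-a^2)$, and the feasible models in Definition 2 are $M=\pm1$. Thus $\kappa=1$, and the lifetime of the learning monitor is asymptotic to
$$\frac{1-|a|}{1+|a|}\cdot\frac{y(0)^2}{\varepsilon^2}.$$
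The window $N=2$ is slack. With it, the learning monitor fails in bounded time at every positive threshold, while the monitor with frozen features never expires.

## IV. Conclusion and future work

For stable, noise-free systems, the equivalence between data-driven and model-based monitoring does not survive the combination of continued learning and a positive threshold. Tight windows last $\Theta(\varepsilon^{-2})$ steps and then admit growth at rate $\Theta(\varepsilon)$. Slack windows last a bounded number of steps.

For a nonreal critical mode, we have determined the leading constant of the lifetime only within the factor $\kappa$. The exact constant in the growth rate is also open. Our results do not cover noise, forgetting, growing windows, or truncation of small singular values. The proof of Theorem 2.2 relies on the absence of such truncation.

## Appendix A. Proof of Theorem 2.4

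A large leverage forces an unstable eigenvalue. We show, however, that a separated group of unstable eigenvalues becomes insensitive to new data exponentially fast, so it cannot travel far.

Write $|\psi|_G=|G^{1/2}\psi|$, $\|X\|_G=\|G^{-1/2}XG^{1/2}\|$, and $R(z)=(zI-M)^{-1}$. For $0<\eta\le1$, call $(M,G)$ *$\eta$-dissipative* if
$$G\succeq G_K,\qquad MGM^\top+(M-\bar M)G_K(M-\bar M)^\top\preceq(1+\eta)G.\tag{6}$$
This condition is convex in $M$, and it implies $\|M\|_G\le1+\eta/2$. By (4), it holds for both $(M_k,G_k)$ and $(M_k,G_{k+1})$ when $h_k\le\eta$.

**Lemma A.1 (Resolvent bounds).** Let $(M,G)$ be $\eta$-dissipative and $0<\delta\le1$. If $|z|\ge1$ and $\operatorname{dist}(z,\operatorname{spec}M)\ge\delta\eta$, then
$$\|R(z)\|_G\le(6/\delta)^q/\eta,\qquad \|G^{-1/2}R(z)\|\lesssim_\delta\eta^{-1/2}.$$

*Proof.* If $|z|\ge1+\eta$, the Neumann series gives $\|R(z)\|_G\le2/(|z|-1)\le2/\eta$. Otherwise, let $z'=(1+\eta)z/|z|$ and $X=I-(z'-z)R(z')$. Then $\|X\|_G\le3$, and the eigenvalues $(z-\lambda_i)/(z'-\lambda_i)$ of $X$ have modulus at least $\delta/2$. The first bound follows from $R(z)=R(z')X^{-1}$ and $\|X^{-1}\|_G\le\|X\|_G^{q-1}/|\det X|$.

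For the second, take $|\zeta|_G=1$ and $\psi=R(z)^*\zeta$. Then $|\psi|_G\lesssim_\delta1/\eta$ and $|M^\top\psi|_G\ge|\psi|_G-1$. By (6),
$$|(M-\bar M)^\top\psi|_{G_K}^2\le\eta|\psi|_G^2+2|\psi|_G\lesssim_\delta1/\eta .$$
Now $(z^*I-\bar M^\top)\psi=\zeta+(M-\bar M)^\top\psi$. Since $\bar M$ is stable, $|\psi|\lesssim_\delta\eta^{-1/2}$. ∎

**Lemma A.2 (Slow rise of the leverage).** If there is no alarm before step $t$, and $K\le s\le t$, then
$$\sqrt{h_t}\le\sqrt{h_s}+O(\varepsilon\sqrt{t-s}).\tag{7}$$
If $(M,G)$ is $\eta$-dissipative and $\tau\le\ell/\eta$, then for all vectors $f_i$,
$$\Big|G^{-1/2}\sum_{i<\tau}M^if_i\Big|^2\lesssim_\ell\sum_{i<\tau}|f_i|^2 .\tag{8}$$

*Proof.* Take $|\psi_t|_{G_t}=1$ and $\psi_j=M_j^\top\psi_{j+1}$. By (4),
$$|\psi_j|_{G_j}^2+|\psi_j-\bar M^\top\psi_{j+1}|_{G_K}^2\le|\psi_{j+1}|_{G_{j+1}}^2 .$$
So $|\psi_s|_{G_s}\le1$ and $\sum_j|\psi_j-\bar M^\top\psi_{j+1}|_{G_K}^2\le1$. Since $|\psi_t|\lesssim1$ and $\bar M$ is stable, $\sum_j|\psi_j|^2\lesssim1$. Applying Cauchy–Schwarz to
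$$\psi_t^\top w_t=\psi_s^\top w_s+\sum_{j=s}^{t-1}\psi_{j+1}^\top e_j$$
and maximizing over $\psi_t$ gives (7).

For (8), take $|\psi_0|_G=1$ and $\psi_{i+1}=M^\top\psi_i$. Evaluate (6) at $\psi_i$, divide by $(1+\eta)^{i+1}$, and sum. This gives $\sum_{i<\tau}|\psi_{i+1}-\bar M^\top\psi_i|_{G_K}^2\le\exp\ell$, and we conclude in the same way. ∎

We now prove the theorem. Put $\eta=\Lambda\varepsilon$. We choose a large constant $\ell$, then a large $\Lambda$, and finally let $\varepsilon$ be small. Implied constants never depend on $\Lambda$.

It suffices to show that $h_k\le\eta/2$ for $k\ge K_\varepsilon$. The other claims then follow from (5), (6), $|w_k|^2\le h_k\|G_k\|$, and $G_k\preceq(1+\eta)^kG_{K_\varepsilon}$. Suppose instead that $T>K_\varepsilon$ is the first index with $h_T>\eta/2$, and that there is no alarm before $T$. By (7), $h_k\le\eta$ on $[K_\varepsilon,T]$.

**Step 1: An unstable eigenvalue appears.** Let $\tau=\lfloor\ell/\eta\rfloor$ and $s=T-\tau$. Since $\varepsilon\sqrt\tau\le\sqrt{\ell\eta}/\Lambda$, (7) gives $h_k\ge\eta/4$ for $\max\{s,K_\varepsilon\}\le k\le T$. By (5), it follows that $s>K_\varepsilon$, and so
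$$\det G_T/\det G_s\ge(1+\eta/4)^\tau\ge\exp(\ell/5).\tag{9}$$

Suppose that $\rho(M_s)\le1+\eta/\ell$. The Kreiss matrix theorem [16] states that every $q\times q$ matrix $X$ with $\rho(X)\le1$ satisfies
$$\sup_i\|X^i\|\le3q\sup_{|z|>1}(|z|-1)\|(zI-X)^{-1}\|.$$
Apply it to $M_s/(1+2\eta/\ell)$ in the norm $\|\cdot\|_{G_s}$. By Lemma A.1 and the Neumann bound in its proof, the supremum on the right is at most $(6\ell)^q$. Hence $\|M_s^i\|_{G_s}\lesssim\ell^q$ for $i\le\tau$.

For $s\le k<T$, we have $|G_s^{-1/2}w_k|^2\le\eta\exp\ell$. So (3) gives
$$|w_{k+1}-M_sw_k|\le|e_k|+|(M_k-M_s)w_k|\lesssim_\ell\varepsilon .$$
By (8), for large $\Lambda$,
$$|G_s^{-1/2}w_k|\le O(\ell^q\sqrt\eta)+O_\ell(\varepsilon\sqrt\tau)\lesssim\ell^q\sqrt\eta .$$
Thus $\det G_T/\det G_s\le(1+O(\ell^{2q+1}))^q$, which contradicts (9) for a large constant $\ell$. Fix this $\ell$. We have shown that $\rho(M_s)>1+\eta/\ell$.

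**Step 2: A separated group of eigenvalues moves.** For real $t\in[K_\varepsilon,T]$, let $M(t)$ interpolate the $M_k$ linearly, and let $G(t)=G_{\lceil t\rceil}$. By convexity, $(M(t),G(t))$ is $\eta$-dissipative.

Let $m_1(t)\ge\dots\ge m_q(t)$ be the numbers $\max\{0,\log|\lambda_i(M(t))|\}$. They are continuous, and they vanish at $K_\varepsilon$ by (5). Put $b_i=\max_tm_i(t)$ and $b_{q+1}=0$. By Step 1 and (6), $b_1\asymp\eta$.

Choose $j$ to maximize $(8q)^{-j}(b_j-b_{j+1})$, and let $\gamma=b_j-b_{j+1}$. Then $b_i-b_{i+1}\le(8q)^{i-j}\gamma$ for all $i$. Summing gives
$$\gamma\asymp\eta,\qquad b_1-b_j\le\gamma/(4q).$$
Choose $t_1$ with $m_j(t_1)=b_j$, and let $t_0$ be the last earlier time with $m_j=b_j-\gamma/2$. The sum $\Psi=m_1+\dots+m_j$ satisfies
$$\Psi(t_1)-\Psi(t_0)\ge\gamma/2-(j-1)(b_1-b_j)\ge\gamma/4\gtrsim\Lambda\varepsilon.\tag{10}$$
Let $\varrho=\exp(b_{j+1}+\gamma/4)$. Throughout $[t_0,t_1]$, exactly $j$ eigenvalues lie outside the circle $|z|=\varrho$, and all eigenvalues are at distance at least $\gamma/4$ from it.

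**Step 3: Such a group cannot move.** Let $\Gamma$ be the boundary of the union of the discs of radius $\gamma/8$ around the $j$ outer eigenvalues. It has length $O(\eta)$, lies in $|z|>\varrho$, and stays $\gamma/8$ away from the spectrum. Define
$$F_i(t)=\frac1{2\pi\mathrm i}\oint_\Gamma(\varrho/z)^iR(z)\,dz,\qquad X(t)=\sup_{i\ge0}\|G(t)^{-1/2}F_i(t)\|.$$
Then $\Pi=F_0$ is the spectral projector of the group. Lemma A.1 gives $\|\Pi\|_G\lesssim1$ and $X\lesssim\sqrt\eta$.

For $k<t<k+1$, we have $\dot M=eg^\top$ with $e=e_k$ and $g=g_k$, where $|e|\lesssim\varepsilon$ and $|g|_G\le\sqrt\eta$. Split
$$\dot R=R\Pi e\,g^\top R+R(I-\Pi)e\,g^\top R\Pi+R(I-\Pi)e\,g^\top R(I-\Pi).$$
The last term is holomorphic in the discs, so it does not contribute to $\dot F_i$. Since $\Pi$ commutes with $R$, Lemma A.1 gives, on $\Gamma$,
$$|G^{-1/2}R\Pi e|\lesssim\varepsilon X/\eta,\qquad |g^\top R|\lesssim1,$$
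$$|G^{-1/2}R(I-\Pi)e|\lesssim\varepsilon/\sqrt\eta,\qquad |g^\top R\Pi|\lesssim X/\sqrt\eta .$$
Thus $\|G^{-1/2}\dot F_i\|\lesssim\varepsilon X$, uniformly in $i$. By Gronwall's inequality, $X$ grows by at most a factor $\exp(O(\varepsilon))$ between consecutive integers.

At an integer $k$, the weight changes from $G_k$ to $G_{k+1}$. There $F_i=M_kF_{i+1}/\varrho$, and $\|G_{k+1}^{-1/2}M_kG_k^{1/2}\|\le1$ by (4). Hence $X(k^+)\le X(k)/\varrho$. Since $\log\varrho\ge\gamma/4\gtrsim\Lambda\varepsilon$, for large $\Lambda$ we obtain
$$X(t)\lesssim\sqrt\eta\,\exp(-\gamma(t-t_0)/8).$$

Finally, $\Psi=\operatorname{Re}\frac1{2\pi\mathrm i}\oint_\Gamma\log z\,\operatorname{tr}R\,dz$, with a branch of the logarithm on each component of the union of discs. Differentiation and integration by parts give $\dot\Psi=g^\top F_1e/\varrho$. So $|\dot\Psi|\lesssim\varepsilon\sqrt\eta\,X$, and
$$\Psi(t_1)-\Psi(t_0)\lesssim\varepsilon\eta/\gamma\lesssim\varepsilon .$$
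This contradicts (10) for large $\Lambda$. ∎

## Appendix B. The attack in Theorem 2.5

The attack excites the critical mode and raises its amplitude as fast as the monitor learns to predict it.

**Step 1: The critical mode.** Write $v=S^\top Z(\lambda)\xi^\circ$. If $\lambda$ is real, take $v$ and $\xi^\circ$ real, and set $V=v$, $n_j=\lambda^j$, and $\chi=1$. Otherwise set $V=[\operatorname{Re}v\ \operatorname{Im}v]$, $n_j=(\cos j\omega,-\sin j\omega)^\top$, and $\chi=2$.

In both cases $V$ has full column rank, and $M^*V=V\Omega$ for an orthogonal $\Omega$ with $\Omega n_j=n_{j+1}$. The partial sums of $n_jn_j^\top-I/\chi$ are bounded. The average of $n_jn_j^\top$ over $L$ consecutive indices is at most $(\kappa/\chi)I$.

Define
$$\Delta=(M^*-\bar M)V\ne0,\qquad \Xi=V^\top\bar G^{-1}V,\qquad \phi(s)=\|\Delta(I+s\Xi)^{-1}\|_F^2 .$$
Diagonalizing $\Xi$ shows that $\phi$ decreases, $\phi(s)\asymp(1+s)^{-2}$, $|\phi'|/\phi\lesssim1/(1+s)$, and $s\phi(s)$ decreases for large $s$. Since $\bar G^{-1/2}V\Xi^{-1/2}$ has orthonormal columns,
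$$\int_0^\infty\phi=\|\Delta\Xi^{-1/2}\|_F^2\le E^*.\tag{11}$$

**Step 2: The amplitude.** Fix a small $\alpha>0$, and let $\varepsilon_1^2=(1-\alpha)\varepsilon^2/\kappa$. Implied constants do not depend on $\alpha$, and $\varepsilon$ is small in terms of $\alpha$. Put $a_j=0$ for $j\le0$, and define recursively
$$s_j=\frac1\chi\sum_{i<j}a_i^2,\qquad a_j=\min\{1,\varepsilon j\}\,\varepsilon_1\sqrt{\chi/\phi(s_j)},$$
up to the first index $J$ with $a_J\ge\alpha$.

By induction, $s_j\lesssim\varepsilon$ and $a_j\lesssim\varepsilon$ for $j\le1/\varepsilon+1$. For $j<J$ we have $a_j^2\lesssim\alpha\varepsilon(1+s_j)$, so $\phi(s_{j+1})/\phi(s_j)=1-O(\alpha\varepsilon)$. For $1/\varepsilon\le j<J$, it follows that
$$\varepsilon_1^2=\phi(s_j)(s_{j+1}-s_j)\le(1+O(\varepsilon))\int_{s_j}^{s_{j+1}}\phi .$$
Summing and using (11), we find that $J$ is finite, with
$$J\le(E^*+o(1))/\varepsilon_1^2,\qquad a_J\le2\alpha,\qquad s_J\asymp\alpha/\varepsilon.\tag{12}$$

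Define $\theta\asymp\alpha\varepsilon$ by $\exp(2\theta)=1+a_J^2/(\chi s_J)$, and continue with $a_j=a_J\exp(\theta(j-J))$ for $j>J$. Then $a_j^2/s_j$ is constant for $j\ge J$, so $a_j^2\phi(s_j)$ decreases there. For all $j$ we now have
$$a_j^2\phi(s_j)\le\chi\varepsilon_1^2,\qquad a_j^2\lesssim\alpha\varepsilon(1+s_j),\qquad 0\le a_{j+1}-a_j\lesssim\alpha\varepsilon a_j+\varepsilon^2\mathbf 1_{j\le1/\varepsilon}.\tag{13}$$

**Step 3: The data.** Let $k_0=\lceil1/\varepsilon\rceil$, write $k=k_0+j$, and use the attack $\xi_k=a_j\operatorname{Re}(\lambda^j\xi^\circ)$ in (2). Form $V_\theta=V+O(\theta)$ from $S^\top Z(\lambda\exp\theta)\xi^\circ$ as $V$ was formed from $v$. Choose a real $M^\circ=M^*+O(\theta)$ with $M^\circ V_\theta=\exp(\theta)V_\theta\Omega$.

If $Z_i$ are the coefficients of $Z$, then
$$\tilde w_k-a_jV_\theta n_j=\sum_i\big(a_{j+i}-a_j\exp(i\theta)\big)S^\top Z_i\operatorname{Re}(\lambda^{j+i}\xi^\circ).$$
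Let $\beta_j=\alpha\varepsilon a_j\mathbf 1_{j<J}+\varepsilon^2\mathbf 1_{j\le1/\varepsilon}$ for $j\ge-k_0$, and let $d_k=w_{k+1}-M^\circ w_k$. By (13),
$$w_k=\bar w_k+a_jV_\theta n_j+O(\beta_j),\qquad d_k=(\bar M-M^\circ)\bar w_k+O(\beta_j).$$
By (12) and the geometric decay of $\bar w_k$,
$$\max_j\beta_j\lesssim\alpha^2\varepsilon,\qquad \sum_j\beta_j(a_j+\beta_j)\lesssim\alpha^2,\qquad \sum_k|\bar w_k|(a_j+\beta_j)\lesssim\varepsilon^2 .$$

The residual vanishes for $k<k_0-\deg Z$. For all later $k$, the vector $\bar w_k$ is exponentially small in $1/\varepsilon$, and
$$G_k=G^\circ_k+V_\theta\Sigma_jV_\theta^\top,\qquad \sum_{i<k}d_iw_i^\top=(\bar M-M^*)\bar G+O(\alpha^2).$$
Here $G^\circ_k=\bar G+O(\alpha^2)$ and $\Sigma_j=\sum_{i<j}a_i^2n_in_i^\top$. Since $a_j$ is nondecreasing, summation by parts and (13) give
$$\Sigma_j=s_jI+O(a_j^2)=s_jI+O(\alpha\varepsilon(1+s_j)).$$

**Step 4: The residual.** The preceding estimates yield
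$$G_k^{-1}V_\theta=(G_k^\circ)^{-1}V_\theta\big(I+\Sigma_jV_\theta^\top(G_k^\circ)^{-1}V_\theta\big)^{-1}=\bar G^{-1}V(I+s_j\Xi)^{-1}+O\Big(\frac{\alpha^2}{1+s_j}\Big).$$
The normal equations read $M_k-M^\circ=(\sum_{i<k}d_iw_i^\top)G_k^{-1}$. Since (13) implies $a_j\lesssim\varepsilon(1+s_j)$, we obtain
$$e_k=d_k-(M_k-M^\circ)w_k=a_j\Delta(I+s_j\Xi)^{-1}n_j+O(\alpha^2\varepsilon).$$

By (13), the matrix multiplying $n_j$ has squared Frobenius norm at most $\chi\varepsilon_1^2$, and it changes by $O(\varepsilon^2)$ per step. Every average of $|e_k|^2$ over $L$ consecutive steps is therefore at most
$$\kappa\varepsilon_1^2+O(\alpha^2\varepsilon^2)=(1-\alpha+O(\alpha^2))\varepsilon^2\le\varepsilon^2$$
for small $\alpha$. No alarm is ever raised.

Finally, take $\alpha$ so small that (12) gives $k_0+J\le(\kappa E^*+\delta/2)/\varepsilon^2$. For $k\ge(\kappa E^*+\delta)/\varepsilon^2$, we then have $j-J\gtrsim_\delta k$ and $|\tilde w_k|\gtrsim\alpha\exp(\theta(j-J))$. Since $\theta\asymp\alpha\varepsilon$ and $\varepsilon k\gtrsim1/\varepsilon$, this gives $|\tilde w_k|\ge\exp(c\varepsilon k)$ for some $c>0$ and all small $\varepsilon$. ∎
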